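\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\real}{\mathbb R}
\newcommand{\one}{\bs 1}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bit}[1]{\textit{\textbf{#1}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Unanimous Decisions at Every Social Effort\\ on Almost Every Directed Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Franci, Srivastava and Leonard proved that almost every trajectory of the opinion dynamics $\dot{\bs x}=-D\bs x+uA\bs S(\bs x)$ reaches a unanimous decision when the social effort $u$ is slightly larger than $1$. On undirected networks, this range was later extended up to a spectral threshold. We show that on almost every directed network no upper bound on the effort is needed. Let $S$ be an odd sigmoid with log-concave derivative, such as $\tanh$. Let each directed link among $N$ agents be present independently with a probability $p$ bounded away from $1$. If $Np^3\ge C\log^4N$, then with high probability, simultaneously for all $u>1$, the two unanimous equilibria attract every point outside a Lipschitz hypersurface, and all other equilibria are linearly unstable. For fixed $p$, the probability of failure is $\exp(-\Theta(\sqrt N))$. For sparser networks with $Np\ge C\log^4N$, we prove the same conclusion for $1<u\le Np$. The proof combines a count of sign patterns, a periodic test vector for the Jacobian, and monotone systems theory.
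\end{abstract}

\section{Introduction}

A group that must choose between two alternatives can fail by remaining in deadlock or by splitting into two camps. Honeybee swarms use social signals to break deadlock when they select a nest site~\cite{Seeley}, and similar mechanisms are attractive for engineered networks. A designer then needs to know whether the interaction that breaks the deadlock can also make a split permanent.

Franci, Srivastava and Leonard~\cite{FSL} introduced an agent-level model in which the strength of the interaction is a social effort $u$. Their main theorem concerns strongly connected balanced graphs. It states that deadlock is globally stable for $u\le1$, and that almost all trajectories converge to one of two unanimous states when $u-1$ is positive and sufficiently small. Gray \emph{et al.}~\cite{Gray} removed the balance assumption and proved almost global convergence for all $u>1$ on the complete graph.

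Fontan and Altafini~\cite{FA} obtained an explicit range for diagonally symmetrizable networks. If $\lambda_2>0$ is the second largest eigenvalue of the normalized adjacency matrix, there are no mixed-sign equilibria for $u<1/\lambda_2$. If $\lambda_2$ is simple, such equilibria bifurcate at that value. Couthures \emph{et al.}~\cite{Cou} proved the corresponding sharp threshold on undirected graphs for monotone Lipschitz interactions. They also showed by example that split equilibria can become stable at a larger gain. On an undirected random graph of mean degree $d$, these spectral criteria cover efforts of order $\sqrt d$.

Related questions have been studied on random networks for other models. Undirected random graphs are globally synchronizing for the Kuramoto model~\cite{Abd,JMS}. For saturating interactions, the natural obstruction is a partition in which each agent has more neighbors on its own side than on the other. Minzer, Sah and Sawhney~\cite{MSS} showed, with a computer-assisted step, that almost every undirected graph has such a partition. Anastos \emph{et al.}~\cite{ACKK} used first and second moments to find bisections of random digraphs in which all but $o(N)$ vertices meet a majority condition. These results on partitions do not exclude stable splits of a smooth system, in which a few undecided agents might break ties for the others.

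This paper makes three contributions, all for sigmoids with log-concave derivative and for random digraphs with link probability $p$ bounded away from $1$. First, when $Np^3\ge C\log^4N$, we prove that with high probability almost global convergence to unanimity holds for \emph{all} $u>1$ at once. The case $p=1/2$ covers almost every digraph on $N$ vertices. Second, for mean degree $d=Np\ge C\log^4N$, we prove it for $1<u\le d$, which is the square of the spectral range. Third, for fixed $p$, we determine the probability of failure up to a constant in the exponent.

Our counting step adapts the computation of the mean number of fixed points of a random Boolean network~\cite{ST,MM}. The main new ingredient is a test vector for the Jacobian that measures how far each agent's input is from an integer. It shows that breaking ties with undecided agents destabilizes the equilibrium.

We set up the model in \S\ref{sec:model} and collect known tools in \S\ref{sec:review}. The main theorem is stated and proved in \S\ref{sec:main}, except for the lower bound on the failure probability. That bound is proved in \S\ref{sec:split}, which also treats undirected networks. Open questions are listed in \S\ref{sec:concl}.

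\section{Collective decision-making on a directed network}\label{sec:model}

Let $A=(a_{ij})$ be a nonnegative $N\times N$ matrix with zero diagonal. Agent $i$ listens to the agents in $\mc N_i=\{j:a_{ij}>0\}$. Put $d_i=\sum_ja_{ij}$ and $D=\operatorname{diag}(d_i)$. The \emph{uninformed opinion dynamics} of~\cite{FSL} are
\begin{equation}\label{eq:model}
\dot{\bs x}=-D\bs x+uA\bs S(\bs x),
\end{equation}
where $\bs S(\bs x)$ has entries $S(x_i)$. Our standing assumptions on $S$ are the following:
\begin{enumerate}
\item $S$ is smooth and odd, $S'>0$, $S'(0)=1$, and $S''(z)<0$ for $z>0$;
\item $S(z)\to1$ as $z\to\infty$;
\item $\log S'$ is concave.
\end{enumerate}
For a bounded sigmoid, the second condition is a normalization, obtained by rescaling $\bs x$. The third is not assumed in~\cite{FSL}. It holds for $\tanh z$ and $\operatorname{erf}(\sqrt\pi z/2)$, and it excludes algebraic tails such as that of $\arctan$.

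Since $-\log S'$ is convex and vanishes at $0$, we have $S'(z+y)\le S'(z)S'(y)$ for $y,z\ge0$. Integrating over $y$ gives the first of the inequalities
\begin{equation}\label{eq:S}
1-|S(z)|\le S'(z),\qquad S'(\theta z)\le S'(z)^\theta\qquad(z\in\real,\ \theta\ge1),
\end{equation}
and the second follows directly from convexity.

For $u>1$, let $y^s$ be the positive root of $y=uS(y)$. The equilibria on the consensus line are $\bs 0$ and $\pm y^s\one$. An equilibrium is \emph{linearly unstable} if the Jacobian there has an eigenvalue with positive real part. We call an equilibrium a \emph{trap} if it differs from $\pm y^s\one$ and is not linearly unstable. The network is \emph{unanimous at effort $u$} if it is strongly connected and~\eqref{eq:model} has no trap.

We write $A\sim\mathbb D(N,p)$ when the off-diagonal entries of $A$ are independent Bernoulli variables of mean $p$. Throughout, $d=Np$ and $\ell=\log N$. The norm $\|\cdot\|$ is Euclidean, and $\rho$ denotes the spectral radius.

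\section{A review of monotone systems and probabilistic estimates}\label{sec:review}

\subsection{Monotone systems}

We write $\bs x<\bs x'$ if $\bs x\le\bs x'$ entrywise and $\bs x\ne\bs x'$, and $\bs x\ll\bs x'$ if the inequality is strict in every entry. Suppose that the network is strongly connected. Then the Jacobian of~\eqref{eq:model} is irreducible with nonnegative off-diagonal entries. Forward orbits are bounded, because the cubes $[-m,m]^N$ with $m\ge u$ are forward invariant. The following facts therefore apply~\cite{Hirsch,Smith}.
\begin{itemize}
\item[(M1)] If $\bs x(0)<\bs x'(0)$, then $\bs x(\tau)\ll\bs x'(\tau)$ for all $\tau>0$.
\item[(M2)] If $\dot{\bs x}(0)\ge\bs0$ or $\dot{\bs x}(0)\le\bs0$, then $\bs x(\tau)$ converges monotonically to an equilibrium.
\item[(M3)] The points whose $\omega$-limit set consists of equilibria are dense in $\real^N$.
\end{itemize}

At an equilibrium $\bs x$ we use the notation
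\[
\bs s=\bs S(\bs x),\quad \bs h=A\bs s,\quad \kappa_i=u/d_i,\quad w_i=\kappa_iS'(x_i),\quad W=\operatorname{diag}(w_i),
\]
so that $x_i=\kappa_ih_i$. The Jacobian is $J=(AW-I)D$. If $\bs v\gg\bs0$ is the Perron vector of $AW$, then $JD^{-1}\bs v=(\rho(AW)-1)\bs v$. Pairing this identity with the positive left Perron vector of $J$ shows that
\begin{equation}\label{eq:crit}
\bs x\text{ is linearly unstable}\iff\rho(AW)>1.
\end{equation}
At the origin, $\rho(AW)=u$. Hence, for $u>1$, a trap is never a constant vector.

\subsection{Probabilistic estimates}

We use two published estimates, in which $C'$ and $c'$ are absolute constants. First, let $X$ be an $N\times N$ matrix with independent centered entries, bounded by $1$ and of variance at most $p$. Then
\begin{equation}\label{eq:BvH}
\PP\big(\|X\|>C'\sqrt{Np}+\tau\big)\le2Ne^{-c'\tau^2}\qquad(\tau\ge0).
\end{equation}
This is~\cite[Corollary 3.12 and Remark 3.13]{BvH}, applied to the symmetric dilation of $X$.

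Second, let $Z$ be a sum of independent Bernoulli variables, with $\operatorname{Var}Z=\sigma^2>0$. With $\varphi$ the standard normal density, the local limit theorem (see~\cite{Pitman}) gives
\begin{equation}\label{eq:llt}
\sup_{n\in\mathbb Z}\Big|\sigma\,\PP(Z=n)-\varphi\Big(\frac{n-\E Z}{\sigma}\Big)\Big|\le\frac{C'}{\sigma}.
\end{equation}

\section{Analysis of the uninformed opinion dynamics: Random digraph}\label{sec:main}

\begin{theorem}[\bit{Unanimity at every effort}]\label{thm:main}
Let $S$ satisfy the standing assumptions and fix $p_0<1$. There is a constant $C=C(S,p_0)$ such that the following hold for $N\ge C$, $0<p\le p_0$ and $A\sim\mathbb D(N,p)$:
\begin{enumerate}
\item If $Np^3\ge C\log^4N$, then with probability at least $1-N^{-\log N}$ the network is unanimous at all efforts $u>1$ simultaneously.
\item If $Np\ge C\log^4N$, then with probability at least $1-N^{-\log N}$ the network is unanimous at all efforts $1<u\le Np$ simultaneously.
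\item For fixed $p$ and $N\to\infty$, the probability that the network fails to be unanimous at some $u>1$ is $\exp(-\Theta(\sqrt N))$.
\end{enumerate}
\end{theorem}

The dynamical meaning of unanimity is given by a deterministic statement.

\begin{proposition}[\bit{Almost global convergence}]\label{prop:global}
Suppose that a network, possibly weighted, is unanimous at effort $u>1$. Then $\pm y^s\one$ are locally exponentially stable, and there is a Lipschitz function $H:\one^\perp\to\real$ with the following property. For $\bs z\in\one^\perp$, the trajectory from $\bs z+y\one$ converges to $y^s\one$ if $y>H(\bs z)$, and to $-y^s\one$ if $y<H(\bs z)$. In particular, the remaining initial conditions form a closed nowhere dense set of measure zero.
\end{proposition}

The graph of $H$ takes the role that the stable manifold of the origin has in~\cite{FSL}. We do not claim that there are only three equilibria at large effort, but any further ones lie on this hypersurface. By~\eqref{eq:crit}, unanimity depends only on $D^{-1}A$. Theorem~\ref{thm:main} thus holds simultaneously for all positive rescalings of the rows of $A$. One such rescaling is balanced, as required in~\cite{FSL}: multiply row $i$ by $\pi_i/d_i$, where $\bs\pi$ is the stationary distribution of $D^{-1}A$.

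The proof rounds a trap to a sign pattern with few exceptional agents. For $u=O(d)$, this pattern has no near ties, and a count shows that such patterns do not occur. For larger $u$, the same count gives every agent many neighbors with a near tie, and these neighbors make the equilibrium unstable.

In the rest of this section, $d\ge C\ell^4$ and $N$ is large. The letter $c$ denotes a positive constant that depends only on $S$ and $p_0$ and may change from line to line. Numbered constants are fixed, and $C$ is chosen last. We also use a parameter $b\ge3\ell$, to be chosen in \S\ref{sec:finish}.

\subsection{Properties of a typical digraph}

\subsubsection*{\bit{Expansion}}

\begin{lemma}\label{lem:G}
There is an absolute constant $C_1\ge1$ such that, with probability at least $1-e^{-cd}-e^{-b^2/2}$:
\begin{itemize}
\item[\rm(G1)] the digraph is strongly connected, and $0.99d\le d_i\le1.01d$ for all $i$;
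\item[\rm(G2)] $\|A\bs z\|\le C_1\sqrt d\,\|\bs z\|$ for all $\bs z\perp\one$;
\item[\rm(G3)] for all $\bs y,\bs z\in[0,1]^N$, with $|\bs y|=\sum_iy_i$,
\[
\tfrac p2|\bs y||\bs z|-b(|\bs y|+|\bs z|)\le\bs y^TA\bs z\le2p|\bs y||\bs z|+b(|\bs y|+|\bs z|).
\]
\end{itemize}
\end{lemma}

\begin{proof}
The degree bounds follow from Chernoff's inequality. Strong connectivity fails with probability at most $\sum_{n=1}^{N-1}\binom Nne^{-pn(N-n)}\le e^{-cd}$. For (G2), apply~\eqref{eq:BvH} to $A-\E A$ with $\tau=\sqrt d$, and note that $(\E A)\bs z=-p\bs z$ for $\bs z\perp\one$.

The inequalities in (G3) are affine in each of $\bs y$ and $\bs z$, so it suffices to prove them for indicators of sets $U$ and $V$. Put $n=|U|+|V|$. Both inequalities are trivial if $n\le b$. In general, $Z=\bs y^TA\bs z$ is binomial with mean $\nu\in[p|U||V|-n,\,p|U||V|]$. Since $\E e^{Z}\le e^{2\nu}$ and $\E e^{-Z}\le e^{-\nu/2}$, each inequality fails with probability at most $e^{-(b-1)n}$. The total failure probability is at most $2\sum_{n>b}(2N)^ne^{-(b-1)n}\le e^{-b^2/2}$.
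\end{proof}

\subsubsection*{\bit{Counting sign patterns}}

Let $\Gamma=N^{-3}\mathbb Z\cap[-1,1]$. A \emph{pattern} is a pair $(K,\bs t)$, where $K$ is a set of at most $N/2$ agents and $\bs t\in\Gamma^N$ satisfies
\[
t_i=\pm1\ \text{ for }i\notin K,\qquad\Big|p\sum_it_i\Big|\le32C_1\sqrt d.
\]
The \emph{margin} of an agent $i\notin K$ is $m_i=t_i(A\bs t)_i$. The pattern is \emph{consistent} if all its margins are positive.

\begin{lemma}\label{lem:P}
There are constants $c_1\in(0,1)$ and $C_2$ such that the following hold with probability at least $1-e^{-c\sqrt d}$, where $k_*=c_1\sqrt d/\ell$.
\begin{itemize}
\item[\rm(P1)] For every integer $1\le r\le3C_1\sqrt d$, no pattern with $|K|\le c_1rN/(\ell\sqrt d)$ has all its margins larger than $r$.
\item[\rm(P2)] Let $(K,\bs t)$ be a consistent pattern with $|K|\le k_*$, and let $j\in K$ satisfy $d/2\le d_j\le2d$. Then some $i\in\mc N_j\setminus K$ has $m_i\le1/2$, and at most $C_2\sqrt d$ agents $i\in\mc N_j\setminus K$ have $m_i\le3$.
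\end{itemize}
\end{lemma}

\begin{proof}
Fill the diagonal of $A$ with new independent Bernoulli variables of mean $p$, and call the resulting matrix $\hat A$. For $i\notin K$, the quantity $\hat m_i=t_i(\hat A\bs t)_i$ lies in $[m_i,m_i+1]$.

The \emph{class} of a pattern consists of $K$, the restriction $\bs t|_K$, and the number of $i\notin K$ with $t_i=1$. For $k\ge1$ there are at most $N^{6k}$ classes with $|K|\le k$. Each $(\hat A\bs t)_i$ has the law of $Y=\sum_n\xi_nt_n$, where the $\xi_n$ are independent Bernoulli variables of mean $p$. This law depends only on the class.

We first show that, for some constants $c_0\in(0,1)$ and $C_0$,
\begin{equation}\label{eq:small}
\PP(|Y|\le r)\ge\frac{c_0r}{\sqrt d}\quad\Big(\tfrac12\le r\le3C_1\sqrt d\Big),\qquad\PP(|Y|\le4)\le\frac{C_0}{\sqrt d}.
\end{equation}
Write $Y=Y_0+Y_K$, where $Y_K$ collects the terms indexed by $K$. Up to an integer shift, $Y_0$ is a sum of independent Bernoulli variables, with variance between $(1-p_0)d/2$ and $d$. Conditioning on $Y_K$ and using~\eqref{eq:llt} gives the upper bound. By Chebyshev's inequality, $|Y_K-\E Y_K|\le2\sqrt d$ with probability at least $3/4$. On this event, the interval $[-r-Y_K,r-Y_K]$ contains at least $\lfloor2r\rfloor\ge r$ integers, all within $(35C_1+2)\sqrt d$ of $\E Y_0$. By~\eqref{eq:llt}, $Y_0$ takes each of these values with probability at least $c/\sqrt d$. This proves~\eqref{eq:small}. We set $c_1=c_0/100$.

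Now fix a class and condition on the rows of $\hat A$ indexed by $K$. For $i\notin K$, let $f_i\ge0$ be a function that vanishes on $(-\infty,0]$; it may depend on those rows. The other rows are independent, so
\begin{equation}\label{eq:count}
\E\sum_{\bs t\text{ in the class}}\ \prod_{i\notin K}f_i(\hat m_i)
=\sum_{\bs t\text{ in the class}}\ \prod_{i\notin K}\E f_i(t_iY)
\le\prod_{i\notin K}\E f_i(|Y|).
\end{equation}
For the inequality, keep the law of $Y$ fixed, extend the sum to all choices of signs outside $K$, and use $f_i(Y)+f_i(-Y)=f_i(|Y|)$.

For (P1), take $f_i$ to be the indicator of $(r,\infty)$. By~\eqref{eq:small} and~\eqref{eq:count}, the expected number of offending patterns is at most
\[
\sum_{r\ge1}\exp\big((6c_1-c_0/2)\,rN/\sqrt d\big)\le e^{-c\sqrt d}.
\]

For (P2), there are at most $N^{6k_*+1}\le e^{7c_1\sqrt d}$ choices of the class and of $j$. The conditioning determines $\mc N_j$, and $d/4\le|\mc N_j\setminus K|\le2d$. For $i\notin\mc N_j$, take $f_i$ to be the indicator of $(0,\infty)$. For $i\in\mc N_j$, first take $f_i$ to be the indicator of $(1/2,\infty)$. The right side of~\eqref{eq:count} is then at most $e^{-c_0\sqrt d/8}$. Since $7c_1<c_0/8$, the first assertion follows.

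Next, for $i\in\mc N_j$, take $f_i=2$ on $(0,4]$ and $f_i=1$ on $(4,\infty)$. The right side of~\eqref{eq:count} is now at most $e^{2C_0\sqrt d}$. A pattern that violates the second assertion contributes at least $2^{C_2\sqrt d}$ to the sum on the left. Markov's inequality completes the proof if $C_2$ is large enough.
\end{proof}

\subsection{Structure of a trap}

From here until \S\ref{sec:finish}, we assume (G1)--(G3), (P1) and (P2), and argue deterministically. Let $u>1$ be arbitrary, and suppose that $\bs x$ is a trap. Put $\kappa=u/d$. By (G1) and~\eqref{eq:crit},
\[
0.99\kappa\le\kappa_i\le1.02\kappa,\qquad\rho(AW)\le1.
\]

\subsubsection*{\bit{The two camps have nearly equal weight}}

\begin{lemma}\label{lem:balance}
We have $1/\kappa\le2C_1\sqrt d$ and $|p\sum_is_i|\le4C_1\sqrt d$.
\end{lemma}

\begin{proof}
Let $\mu=\frac1N\sum_is_i$, $y=u\mu$ and $\lambda=2C_1/\sqrt d$. The equilibrium equation gives $\bs x-y\one=uD^{-1}A(\bs s-\mu\one)$. Since $\bs x$ is not constant, (G1) and (G2) yield
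\[
0<\|\bs x-y\one\|\le u\lambda\|\bs s-\mu\one\|\le u\lambda\|\bs s-S(y)\one\|.
\]
For every $z$ we have $|S(z)-S(y)|\le\min\{1,2/|y|\}\,|z-y|$. To see the second bound, let $y>0$. For $z\ge0$, concavity bounds the slope of the chord by $S(y)/y$. For $z<0$, use $|S(z)-S(y)|\le2$ and $|z-y|\ge y$. It follows that $u\lambda\ge1$ and $|y|\le2u\lambda$, which are the two claims.
\end{proof}

\subsubsection*{\bit{Most agents are saturated}}

\begin{lemma}\label{lem:sat}
Let $K_0=\{i:w_i>1/b\}$. Then $|K_0|\le12b/p$ and $\sum_{i\notin K_0}w_i\le12/p$. Moreover, there is a set $K_1$ with $|K_1|\le12b/p$ such that
\begin{equation}\label{eq:local}
\sum_{i\in\mc N_j\setminus K_0}w_i\le26\qquad\text{for all }j\notin K_1.
\end{equation}
\end{lemma}

\begin{proof}
Let $\bs v\gg\bs0$ be the Perron vector of $AW$, and number the agents so that $v_1\le\dots\le v_N$. From $AW\bs v\le\bs v$ we get $\sum_{j\ge i}a_{ij}w_j\le1$ for every $i$.

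Put $z_i=\min\{1,bw_i\}$. Split $\bs z=\bs y+\bs y'$ into nonnegative vectors of equal mass $m=|\bs z|/2$, supported on $\{1,\dots,n\}$ and $\{n,\dots,N\}$ for a suitable $n$. Then $\bs y^TA\bs y'\le bm$, and (G3) gives $pm^2/2\le3bm$. Thus $|\bs z|\le12b/p$, which proves the first two claims.

Let $K_1=\{j:(A\bs z)_j>26b\}$, so that~\eqref{eq:local} holds. By (G3),
\[
26b|K_1|\le2p|K_1||\bs z|+b(|K_1|+|\bs z|)\le25b|K_1|+b|\bs z|.
\]
Hence $|K_1|\le|\bs z|\le 12b/p$.
\end{proof}

\subsubsection*{\bit{A periodic test function}}

Let $\langle z\rangle$ denote the distance from $z$ to the nearest integer. Define
\[
\beta=S'(2)<1,\qquad\Lambda=2/\beta,\qquad\kappa_0=\max\{1000,5\Lambda\},\qquad\psi(z)=\frac{\langle z\rangle}{1+\Lambda\langle z\rangle}.
\]
The function $\psi$ is even. It is also subadditive, being an increasing concave function of $\langle z\rangle$ that vanishes at $0$. Since the entries of $A$ are $0$ or $1$,
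\begin{equation}\label{eq:subadd}
\psi(h_j)\le\sum_{i\in\mc N_j}\psi(s_i)\qquad\text{for all }j.
\end{equation}

\begin{lemma}\label{lem:psi}
For every $i$ we have $\psi(s_i)\le S'(x_i)$. If $\kappa>\kappa_0$, then in addition
\[
w_i\psi(h_i)\ge\psi(s_i)\quad\text{if }|x_i|\le2,\qquad
w_i\psi(h_i)\ge\tfrac43S'(x_i)\quad\text{if }2\le|x_i|\le\kappa_i-2.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:S}, $\psi(s_i)\le1-|s_i|\le S'(x_i)$. Let $\kappa>\kappa_0$, so that $\kappa_i\ge4\Lambda\ge8$. The case $x_i=0$ is trivial, and by symmetry we may take $x_i>0$. In both ranges,
\[
\frac{S'(x_i)}{w_i\psi(h_i)}=\frac1{\kappa_i\langle h_i\rangle}+\frac\Lambda{\kappa_i}\le\frac1{\kappa_i\langle h_i\rangle}+\frac14.
\]
If $2\le x_i\le\kappa_i-2$, then $\kappa_i\langle h_i\rangle\ge2$ and the right side is at most $3/4$. If $x_i\le2$, the right side equals $1/x_i+1/4$. In that case,~\eqref{eq:S} and $s_i\le x_i$ give
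\[
\frac{S'(x_i)}{\psi(s_i)}\ge\frac{S'(x_i)}{s_i}+\Lambda\beta\ge\frac{1-s_i}{s_i}+2\ge\frac1{x_i}+1.\qedhere
\]
\end{proof}

The next lemma allows one finite grid $\Gamma$ to serve for all efforts.

\begin{lemma}\label{lem:grid}
Every $s_i$ lies within $1/(N\kappa)$ of a point of $\Gamma$.
\end{lemma}

\begin{proof}
This is clear for $\kappa\le N^2$, so let $\kappa>N^2$. Put $\mc I=\{i:|x_i|\le2\}$. Let $w_i'=w_i$ on $\mc I$ and $w_i'=\frac34w_i$ elsewhere, and set $M=\operatorname{diag}(w_i')A$. By~\eqref{eq:subadd} and Lemma~\ref{lem:psi}, the vector $\bs\eta$ with entries $\psi(s_i)$ satisfies
\[
\bs\eta\le M\bs\eta+\varepsilon\one,\qquad\varepsilon=S'(\kappa/2)\le\beta^{\kappa/4}.
\]
Here $\varepsilon$ accounts for the agents with $|x_i|>\kappa_i-2$.

On $\mc I$ we have $w_i\ge\kappa_i\beta>1$. Since $\rho(WA)=\rho(AW)\le1$, the set $\mc I$ contains no directed cycle. Among any $N+1$ consecutive vertices of a walk, one therefore lies outside $\mc I$. Hence $M^{N+1}\le\frac34(WA)^{N+1}$ entrywise, and
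\[
\rho(M)\le(3/4)^{1/(N+1)}\le1-\frac1{4N+4}.
\]
It follows that $(I-M)^{-1}$ is nonnegative and that $|\det(I-M)|\ge(4N+4)^{-N}$. The entries of $I-M$ are at most $2\kappa$ in modulus, so its cofactors are at most $(2N\kappa)^{N-1}$ in modulus. By Cramer's rule,
\[
\eta_i\le\varepsilon\big(2N\kappa(4N+4)\big)^N\le\beta^{\kappa/4}\kappa^{3\sqrt\kappa}.
\]
For large $N$ this gives $\langle s_i\rangle\le(1+\Lambda)\eta_i\le1/(N\kappa)$. Finally, $-1$, $0$ and $1$ belong to $\Gamma$.
\end{proof}

\subsubsection*{\bit{Rounding to a pattern}}

Put $R=2(29+\kappa_0)$ and $C_3=24+13/S'(R)$. From now on we assume that
\begin{equation}\label{eq:b1}
C_3b\ell\le c_1\sqrt d.
\end{equation}

\begin{lemma}\label{lem:round}
Let $r=\lceil1/\kappa\rceil$. Then $r\le3C_1\sqrt d$, and there is a pattern $(K,\bs t)$ with $K\supset K_0\cup K_1$ and
\[
|K|\le\frac{C_3br}{p}\le\frac{c_1rN}{\ell\sqrt d},
\]
such that every $i\notin K$ satisfies
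\begin{equation}\label{eq:margin}
|x_i|>R,\qquad\Big|m_i-\frac{|x_i|}{\kappa_i}\Big|\le\frac{28}\kappa,\qquad m_i>\frac{1+\kappa_0}\kappa.
\end{equation}
\end{lemma}

\begin{proof}
The bound on $r$ follows from Lemma~\ref{lem:balance}. Let $K=K_0\cup K_1\cup\{i:|x_i|\le R\}$. An agent with $|x_i|\le R$ has $w_i\ge0.99\kappa S'(R)$. Lemma~\ref{lem:sat} therefore gives
\[
|K|\le\frac{24b}p+\frac{13}{p\kappa S'(R)}\le\frac{C_3br}p.
\]
The second bound on $|K|$ follows from~\eqref{eq:b1}. In particular, $|K|\le3C_1N/\ell\le N/2$.

For $i\in K_0$, let $t_i$ be a point of $\Gamma$ nearest to $s_i$. By Lemma~\ref{lem:grid}, these roundings have total error at most $1/\kappa$. For $i\notin K_0$, let $t_i$ be the sign of $x_i$, with $t_i=1$ if $x_i=0$. Then $|t_i-s_i|\le S'(x_i)\le w_i/(0.99\kappa)$ by~\eqref{eq:S}. Lemmas~\ref{lem:balance} and~\ref{lem:sat} give
\[
\Big|p\sum_it_i\Big|\le4C_1\sqrt d+\frac{14}\kappa\le32C_1\sqrt d,
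\]
so $(K,\bs t)$ is a pattern.

For $i\notin K$, the bound~\eqref{eq:local} gives $|(A\bs t)_i-h_i|\le28/\kappa$. Since $t_ih_i=|x_i|/\kappa_i>R/(2\kappa)$, we obtain~\eqref{eq:margin}.
\end{proof}

\subsection{Analysis of the case $u\le\kappa_0d$}\label{sec:low}

Here $r\le1+1/\kappa\le(1+\kappa_0)/\kappa$. By~\eqref{eq:margin}, all margins of the pattern in Lemma~\ref{lem:round} are larger than $r$. This contradicts (P1). Under~\eqref{eq:b1}, there is therefore no trap for $1<u\le\kappa_0d$.

\subsection{Analysis of the case $u>\kappa_0d$}\label{sec:high}

In this case we strengthen~\eqref{eq:b1} to
\begin{equation}\label{eq:b2}
4C_3b\ell\le c_1p\sqrt d.
\end{equation}
This forces $p\sqrt d\ge1$, so that $d\ge N^{2/3}$ and $k_*\ge N^{1/4}$. Since $r=1$, Lemma~\ref{lem:round} provides a consistent pattern $(K,\bs t)$ with $|K|\le k_*/4$.

\subsubsection*{\bit{Every agent has many neighbors with a near tie}}

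For each agent $j$, put $F_j=\{i\in\mc N_j\setminus K:m_i\le1/2\}$. If $|F_j|\le k_*/2$, then $(K\cup F_j\cup\{j\},\bs t)$ is a consistent pattern that violates the first assertion of (P2). Hence
\[
|F_j|>k_*/2\qquad\text{for all }j.
\]
Now apply the second assertion of (P2) to $(K\cup\{j\},\bs t)$. It shows that all but at most $C_2\sqrt d+k_*$ agents of $\mc N_j$ lie outside $K$ and have $m_i>3$.

Let $q=S'(0.6\kappa)$. Using $\kappa>1000$,~\eqref{eq:S} and~\eqref{eq:margin}, we obtain the following:
\begin{itemize}
\item if $i\in F_j$, then $2<|x_i|\le0.6\kappa\le\kappa_i-2$, and so $S'(x_i)\ge q$;
\item if $|x_i|>\kappa_i-2$, then $|x_i|\ge0.9\kappa$, and so $S'(x_i)\le q^{3/2}$;
\item if $i\notin K$ and $m_i>3$, then $|x_i|\ge2.4\kappa$, and so $S'(x_i)\le q^4$.
\end{itemize}
Choose any $j\notin K_1$. Then~\eqref{eq:local} gives $26\ge\sum_{i\in F_j}w_i\ge k_*q/2$, that is,
\begin{equation}\label{eq:q}
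q\le52/k_*.
\end{equation}

\subsubsection*{\bit{Instability}}

Let $\bs v$ have entries $v_i=\psi(h_i)\ge0$. By~\eqref{eq:subadd}, for every $j$,
\[
(AW\bs v)_j-v_j\ge\sum_{i\in\mc N_j}\big(w_i\psi(h_i)-\psi(s_i)\big).
\]
We estimate the terms with Lemma~\ref{lem:psi}. Those with $|x_i|\le\kappa_i-2$ are nonnegative, and those with $i\in F_j$ are at least $q/3$. Every remaining term is at least $-S'(x_i)$. Therefore
\[
(AW\bs v)_j-v_j\ge k_*q\Big[\frac16-\Big(\frac{C_2\ell}{c_1}+1\Big)q^{1/2}-\frac{2dq^3}{k_*}\Big].
\]
By~\eqref{eq:q}, the two subtracted terms in the bracket are $O(\ell N^{-1/8})$ and $O(\ell^4/d)$, uniformly in $u$. Thus $AW\bs v\gg\bs v$ for large $N$. Pairing with the positive left Perron vector of $AW$ gives $\rho(AW)>1$, a contradiction. Under~\eqref{eq:b2}, there is therefore no trap for $u>\kappa_0d$.

\subsection{Choice of the parameter $b$}\label{sec:finish}

The event on which (G1)--(G3), (P1) and (P2) hold does not depend on $u$. Its complement has probability at most
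\begin{equation}\label{eq:fail}
e^{-cd}+e^{-b^2/2}+e^{-c\sqrt d}.
\end{equation}

Take $b=3\ell$ and $C$ large. Then~\eqref{eq:fail} is at most $e^{-\ell^2}=N^{-\log N}$. The hypothesis $d\ge C\ell^4$ implies~\eqref{eq:b1}, so \S\ref{sec:low} proves part (ii) of Theorem~\ref{thm:main}. The hypothesis $p^2d=Np^3\ge C\ell^4$ implies~\eqref{eq:b2}, so \S\ref{sec:low} and \S\ref{sec:high} together prove part (i).

For fixed $p$, take $b=N^{1/4}$. Then~\eqref{eq:b2} holds for large $N$, and~\eqref{eq:fail} is $\exp(-\Omega(\sqrt N))$. This is the upper bound in part (iii). The lower bound is proved in \S\ref{sec:split}.

\subsection{Almost global convergence}

\begin{proof}[Proof of Proposition~\ref{prop:global}]
Strict concavity gives $uS'(y^s)<1$. The Jacobian $-D+uS'(y^s)A$ at $\pm y^s\one$ is then Hurwitz by diagonal dominance. Let $B_\pm$ be the two basins of attraction, which are open.

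The only equilibrium with positive entries is $y^s\one$: its largest entry satisfies $y\le uS(y)$, and its smallest entry satisfies $y\ge uS(y)$. By (M2), the trajectories from $y\one$, $y>0$, converge to it. By (M1), $B_+$ contains the open positive orthant. Hence $B_+$ contains every point above one of its points, and symmetrically for $B_-$.

The set $\Sigma=\real^N\setminus(B_+\cup B_-)$ is thus closed and forward invariant, and it contains the order interval between any two of its ordered points. Let $\mc E$ be the compact set of equilibria in $\Sigma$. By hypothesis, all of them are linearly unstable.

\emph{Step 1. If $\bs x(0)<\bs x'(0)$ and the $\omega$-limit set of $\bs x$ lies in $\mc E$, then $\bs x'(\tau)-\bs x(\tau)$ does not tend to $\bs0$.}
For each $\bs e\in\mc E$, the Perron--Frobenius theorem gives $T_{\bs e}\ge1$ such that all entries of $\exp(T_{\bs e}J(\bs e))$ exceed $2$. The same then holds for the derivative of the time-$T_{\bs e}$ map on a ball around $\bs e$. Cover $\mc E$ by finitely many concentric balls of half the radius. If the difference tends to $\bs0$, then for every large $\tau$ the segment from $\bs x(\tau)$ to $\bs x'(\tau)$ lies in one of the full balls. The difference is nonnegative and nonzero, so its $1$-norm at least doubles between the times $\tau$ and $\tau+T_{\bs e}$. Iterating gives a contradiction.

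\emph{Step 2. No two points of $\mc E$ are ordered.}
Suppose that $\bs e<\bs e'$ in $\mc E$. Then $\bs e\ll\bs e'$ by (M1). Let $\bs v\gg\bs0$ be the Perron vector of $J(\bs e)$. For small $\varepsilon>0$, the vector field is positive at $\bs e+\varepsilon\bs v\ll\bs e'$. By (M2), the trajectory from this point increases to an equilibrium $\bs e''\le\bs e'$, which belongs to $\mc E$. This contradicts Step 1 with $\bs x'\equiv\bs e''$.

\emph{Step 3. No two points of $\Sigma$ are ordered.}
Otherwise, by (M1), $\Sigma$ contains an open box. By (M3), the box contains points $\bs x(0)\ll\bs x'(0)$ whose $\omega$-limit sets lie in $\mc E$. Every limit point of $(\bs x(\tau),\bs x'(\tau))$ is a pair $\bs e\le\bs e'$ in $\mc E$, and $\bs e=\bs e'$ by Step 2. So $\bs x'(\tau)-\bs x(\tau)\to\bs0$, contradicting Step 1.

Each line $\bs z+\real\one$ meets both of the disjoint open sets $B_\pm$, so it meets $\Sigma$. By Step 3, it does so in exactly one point $\bs z+H(\bs z)\one$, and $|H(\bs z)-H(\bs z')|\le\|\bs z-\bs z'\|_\infty$. The part of the line above this point lies in $B_+$, and the part below it lies in $B_-$.
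\end{proof}

\section{Networks that sustain a split decision}\label{sec:split}

Some restriction on the network is needed for unanimity at every effort. The obstruction is a partition in which every agent has a strict majority of its neighbors on its own side.

\begin{lemma}\label{lem:split}
There is a constant $C_4=C_4(S)$ with the following property. Let $A$ have entries in $\{0,1\}$, and let $\bs t\in\{\pm1\}^N$ be nonconstant with $t_i(A\bs t)_i\ge\gamma\ge1$ for all $i$. If $u\ge C_4N\ell/\gamma$, then the network is not unanimous at effort $u$.
\end{lemma}

\begin{proof}
Put $z=u\gamma/(2N)$. For $C_4$ large,~\eqref{eq:S} gives $N(1-S(z))\le N\beta^{z/2}\le1/2$. On the set $Q=\{\bs x:t_ix_i\ge z\text{ for all }i\}$ we therefore have $t_i(A\bs S(\bs x))_i\ge\gamma/2$. On the face $t_ix_i=z$, it follows that $t_i\dot x_i\ge-d_iz+u\gamma/2>0$. So $Q$ is forward invariant. It is closed, has nonempty interior and contains neither of $\pm y^s\one$. The claim follows from Proposition~\ref{prop:global}.
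\end{proof}

\subsection{The lower bound in Theorem~\ref{thm:main}(iii)}

We use a moment computation of the kind carried out in~\cite{ACKK}. Fix $p$, and let $\hat A$ be as in the proof of Lemma~\ref{lem:P}. Let $X$ count the vectors $\bs t\in\{\pm1\}^N$ that have $\lfloor N/2\rfloor$ positive entries and satisfy $t_i(\hat A\bs t)_i\ge2$ for all $i$. If $X>0$, then Lemma~\ref{lem:split} applies with $\gamma=1$.

For such a balanced vector $\bs t$, the variable $Y=(\hat A\bs t)_i$ differs by at most $1$ from a symmetric integer variable. By~\eqref{eq:llt}, the atoms of the latter have mass $O(N^{-1/2})$. Hence $\PP(\pm Y\ge2)\ge\frac12-O(N^{-1/2})$, and
\[
\E X\ge\frac{2^N}{N+1}\Big(\frac12-O(N^{-1/2})\Big)^N=e^{-O(\sqrt N)}.
\]

To bound $\E X^2$, group the pairs $(\bs t,\bs t')$ according to how often $(t_i,t_i')$ takes each of its four values. There are at most $(N+1)^3$ groups. Within a group, the joint law of $(Y,Y')=((\hat A\bs t)_i,(\hat A\bs t')_i)$ is fixed. As in~\eqref{eq:count}, the group contributes at most
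\[
\Big(\sum_{\sigma,\sigma'=\pm1}\PP(\sigma Y\ge2,\ \sigma'Y'\ge2)\Big)^N\le1,
\]
because the four events are disjoint. Therefore
\[
\PP(X>0)\ge\frac{(\E X)^2}{\E X^2}\ge e^{-O(\sqrt N)}.
\]
This completes the proof of Theorem~\ref{thm:main}. \hfill$\square$

\subsection{Undirected networks}

By~\cite[Theorem 1.3]{MSS}, almost every undirected graph on $N$ vertices has a bisection that satisfies the hypothesis of Lemma~\ref{lem:split} with $\gamma=0.17\sqrt N$. That theorem depends on a numerical hypothesis, which its authors checked by computer. Granting it, almost every undirected graph fails to be unanimous at every effort $u\ge6C_4\sqrt N\log N$. Theorem~\ref{thm:main}(i) thus has no undirected analogue at $p=1/2$. Our proof uses the direction of the links in~\eqref{eq:count}, which requires the rows of $A$ to be independent.

\section{Conclusions and perspectives}\label{sec:concl}

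For sigmoids with log-concave derivative, we showed that the almost global convergence proved in~\cite{FSL} near the pitchfork persists at every social effort on almost every directed network. For each fixed link probability in $(0,1)$, the exceptional networks have probability $\exp(-\Theta(\sqrt N))$.

Several questions remain open. For mean degrees between $\log^4N$ and $N^{2/3}\log^{4/3}N$, Theorem~\ref{thm:main} covers only $u\le Np$. Our argument for larger efforts needs every agent to have neighbors with a near tie, and the union bound does not guarantee this in that range. The same argument uses the integrality of the weights and the fast saturation of $S$, so general real weights and algebraic tails require further ideas. It would also be useful to know which external stimuli preserve the conclusion in the informed dynamics of~\cite{FSL}.

\end{document}
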